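# Error Amplification via Generalized Lower Bound Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized self-imitation learning (SIL) replaces the Q-function of the current policy by a critic that is pointwise closer to the optimal Q-function. We ask what happens when this critic drives policy iteration. With $H=1/(1-\gamma)$, ordinary policy iteration amplifies per-iteration errors by $H^2$. We show that $n$-step SIL amplifies them by $\Theta(H^3)$ for every finite $n\ge 3$, and by $\Theta(H^2)$ for $n\in\{1,2,\infty\}$, provided the replay buffer discards nothing. If the buffer holds only recent policies, then for every $3\le n\le\infty$ the iteration can cycle forever in a tabular problem with no errors at all. We finally show that a one-step bound which bootstraps at the logged action attains the optimal order $H$, exactly when its weight is of order $\sqrt H$ or more.

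## 1 Introduction

Off-policy reinforcement learning often accepts a biased critic in return for faster propagation of rewards [17]. Lower bound Q-learning [3] and self-imitation learning [2] do so in one direction only: replayed trajectories may raise the critic but never lower it.

Tang [1] extended SIL to $n$-step lower bounds and analyzed the resulting evaluation operator for a fixed target policy $\pi$ and behavior policy $\mu$. When SIL is added to one-step temporal difference (TD) learning, the fixed point lies between $Q^\pi$ and $Q^*$. On this basis [1] regards the bias as safe, and closes by asking which biases help policy optimization.

In an actual algorithm neither policy is fixed. The critic determines the next policy, and that policy later becomes replay data. This suggests a question that seems not to have been studied: *is policy iteration with the SIL critic at least as reliable as policy iteration with $Q^\pi$?* The answer depends sharply on the horizon $n$ and on the buffer.

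| Replay buffer | $n\in\{1,2\}$ | $3\le n<\infty$ | $n=\infty$ |
|---|---|---|---|
| One fixed policy | $\Theta(H^2)$ | $(1+o(1))\,\beta H^3$ | $\Theta(H^2)$ |
| All past policies | $\Theta(H^2)$ | $\Theta(H^3)$ | $\Theta(H^2)$ |
| Last $m$ policies | $\Theta(H^2)$ | $\infty$ | $\infty$ |

*Table 1: Worst-case asymptotic loss per unit of error as $\gamma\to1$, for fixed $n$, $m$ and SIL coefficient $\beta\in(0,1)$. Without SIL the value is $H^2$.*

**Main idea.** The SIL critic can reward an action merely for postponing a decision, and a stationary greedy policy then postpones forever. We make three contributions.

- **Amplification.** In Section 4.1, we prove matching upper and lower bounds. The cubic order persists even when the imitated policy is optimal.
- **Cycling.** In Section 4.2, we show that exact policy iteration can fail to converge when it imitates its own recent policies.
- **A beneficial bias.** In Section 4.3, we show that changing the bootstrap action gives amplification $\Theta(H+(1-\beta)^2H^2)$.

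## 2 Background

Consider a finite Markov decision process (MDP) with discount $\gamma\in(0,1)$. Action sets may depend on the state, and policies are stationary and deterministic. The Bellman operators are
$$\mathcal T^\pi Q(x,a)=r(x,a)+\gamma\,\mathbb E[Q(x',\pi(x'))],\qquad \mathcal T^*Q(x,a)=r(x,a)+\gamma\,\mathbb E[\max_{a'}Q(x',a')].$$
Inequalities and maxima of functions are pointwise, $\|\cdot\|$ is the sup norm, and $[u]_+=\max(u,0)$. The loss of a policy is $\ell(\pi)=\|V^*-V^\pi\|$. We often use the identity $1+\gamma H=H$.

### 2.1 Elements of error propagation in policy iteration

A policy $\pi$ is *greedy up to $\epsilon$* for $Q$ if $Q(x,\pi(x))\ge\max_aQ(x,a)-\epsilon$ for all $x$. Equivalently, it is greedy for some estimate within $\epsilon/2$ of $Q$. It then satisfies $\mathcal T^\pi Q\ge\mathcal T^*Q-\gamma\epsilon$.

A *run* is a sequence of policies in which $\pi_{k+1}$ is greedy up to $\epsilon$ for a critic $Q_k$ of $\pi_k$. The *amplification* of a scheme is the smallest $\mathcal E$ such that
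$$\limsup_{k\to\infty}\ell(\pi_k)\le\mathcal E\,\epsilon$$
for every finite MDP, every $\epsilon\ge0$ and every run. If there is no such constant, $\mathcal E=\infty$. For $Q_k=Q^{\pi_k}$, the classical answer is $H^2$ [4, Section 6.2]. Even $Q_k=Q^*$ has amplification at least $H$, as one state with two rewards differing by $\epsilon$ shows.

### 2.2 Self-imitation learning

Write $\bar\beta=1-\beta$. The operator of [1] for one-step TD learning with $n$-step SIL is
$$Q\mapsto\bar\beta\,\mathcal T^\pi Q+\beta\big(Q+[(\mathcal T^\mu)^{n-1}\mathcal T^\pi Q-Q]_+\big).\tag{1}$$
This is the case $\alpha=0$ of the family in [1], and corresponds to the TD3 variants with SIL tested there. Giving the SIL loss weight $\eta$ relative to the TD loss corresponds to $\beta=\eta/(1+\eta)$. For $n=\infty$ the lower bound is $Q^\mu$, as in return-based SIL [2].

## 3 Policy Iteration with Generalized Self-Imitation

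### 3.1 Operators and replay buffers

At iteration $k$ the buffer is a set $B_k$ of policies, and we use the tightest bound that it offers:
$$\mathcal U_kQ=\max_{\mu\in B_k}(\mathcal T^\mu)^{n-1}\mathcal T^{\pi_k}Q.$$
For $n=\infty$ this means $\max_{\mu\in B_k}Q^\mu$. An empty maximum is $-\infty$. The critic $Q_k$ is the fixed point of
$$\mathcal F_kQ=\bar\beta\,\mathcal T^{\pi_k}Q+\beta\max\{\mathcal T^{\pi_k}Q,\ \mathcal U_kQ\}.\tag{2}$$
For $\beta<1$, the scalar equation $q=\bar\beta t+\beta\max(q,u)$ has the unique solution $q=\bar\beta t+\beta\max(t,u)$. Hence, when $B_k=\{\mu\}$, the critic is exactly the fixed point of (1). The form (2) also covers $\beta=1$, where the bound is a hard constraint.

The operator $\mathcal F_k$ is a monotone $\gamma$-contraction with $\mathcal F_kQ^{\pi_k}\ge Q^{\pi_k}$ and $\mathcal F_kQ^*\le Q^*$. This recovers the positive bias property of [1]:
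$$Q^{\pi_k}\le Q_k\le Q^*.\tag{3}$$

We consider three kinds of buffer. The amplification includes the worst case over the initial content.

- **Fixed.** $B_k=\{\mu\}$ for all $k$.
- **Full.** $B_{k+1}=B_k\cup\{\pi_k\}$.
- **Window.** $B_k$ holds the $m$ policies preceding $\pi_k$, or all of them if there are fewer.

### 3.2 Positive bias and overshoot

By (3), SIL can only reduce the critic error $e_k=\|Q^*-Q_k\|$ for a given $\pi_k$. The next policy also depends on a second quantity, the *overshoot*
$$s_k=\|[Q_k-\mathcal T^*Q_k]_+\|,$$
which is zero without SIL. The following is a standard Bellman residual estimate.

**Lemma 1.** (proof in Appendix A) *Every run satisfies $\ell(\pi_{k+1})\le e_k+H(\epsilon+s_k)$.*

To see where overshoot comes from, take a deterministic MDP. An *excursion* from $x$ consists of $n-1$ steps of some $\mu\in B_k$ followed by one step of $\pi_k$. Equation (2) says that $Q_k(x,a)=r(x,a)+\gamma W(x')$, where $x'$ is the successor state and
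$$W(x)=\bar\beta\,Q_k(x,\pi_k(x))+\beta\max\Big\{Q_k(x,\pi_k(x)),\ \max_{\text{excursions from }x}\Big(\sum_{t<n}\gamma^tr_t+\gamma^nW(x_n)\Big)\Big\}.\tag{4}$$
For $n=\infty$ the value of an excursion is $V^\mu(x)$. By (3), $V^{\pi_k}\le W\le V^*$.

The critic thus evaluates an agent that follows $\pi_k$ but is offered an excursion with probability $\beta$ at each decision. Suppose that $\pi_k$ is about to make a mistake which a replayed policy avoids. Waiting for one step buys another offer, so the critic favors waiting even at a substantial cost. The critic assumes that this cost is paid once, whereas the greedy policy pays it forever. The excursion must both leave the waiting state and correct the next action, so the effect needs $n-1\ge2$.

## 4 Trade-offs with Horizon and Replay

### 4.1 Buffers that keep their data

Let $\Lambda=H^2+\beta\gamma H^3$.

**Theorem 1.** (proof in Appendix A) *For $\beta\in[0,1]$, the following upper bounds hold.*

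- **Short horizons.** *For $n\in\{1,2\}$ and any sequence of buffers, $\mathcal E\le H^2$.*
- **General horizons.** *For any $n$ and a fixed or full buffer, $\mathcal E\le\Lambda$.*
- **Returns.** *For $n=\infty$ and a fixed or full buffer, $\mathcal E\le2H^2$.*

**Theorem 2.** (proof in Appendix B) *For $\beta\in[0,1]$, the following lower bounds hold, already on deterministic MDPs.*

- **Fixed buffer.** *For $3\le n<\infty$, $\mathcal E\ge\gamma^{n-1}\Lambda$.*
- **Full buffer.** *For $3\le n<\infty$, $\mathcal E\ge\bar\beta\gamma^{n+1}\Lambda/n^2$, even if the buffer starts empty. The same bound holds for a fixed buffer whose policy is optimal.*
- **No gain at any horizon.** *For finite $n$ and any of the three buffers, $\mathcal E\ge\gamma^{n-1}H^2/n^2$. For $n=\infty$, $\mathcal E\ge H^2/2$.*

Two consequences are worth noting.

- For the operator (1) with $3\le n<\infty$, the amplification is determined up to the factor $\gamma^{n-1}$. Take $n=5$ and $\eta=0.1$ as in [1], with $\gamma=0.99$. Then $9.6\cdot10^4\le\mathcal E\le10^5$, compared with $10^4$ without SIL.
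- The proof of Theorem 1 gives $\limsup e_k\le\gamma H^2\epsilon$ for every $n$. The critic therefore keeps the classical guarantee, and the extra factor $H$ is lost when a policy is extracted from it.

### 4.2 Buffers that forget

With $\epsilon=0$, Theorem 1 shows that a fixed or full buffer leads to an optimal policy after finitely many iterations. With a window, the loss caused by overshoot can create the next overshoot, and the process can sustain itself.

**Theorem 3.** (proof in Appendix C) *Let $3\le n\le\infty$, $\beta\in(0,1)$ and $m\ge1$. For every $\gamma$ close enough to $1$, there is an MDP with $3m+9$ states and rewards in $[-2,0]$, and a run with window length $m$ and $\epsilon=0$, with the following properties.*

- **No ties.** *The greedy policy is unique at every iteration.*
- **Permanent loss.** *The run is eventually periodic, and $\ell(\pi_k)\ge H-1$ for all $k\ge2$.*
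- **Only self-generated data.** *If $n$ is finite, the buffer starts empty.*

For $m=1$, this is the operator (1) with $\mu=\pi_{k-1}$. Every critic along the cycle satisfies (3), so positive bias does not even ensure convergence. For $n=\infty$ some initial data are necessary: from an empty buffer, exact policy iteration improves monotonically and the return-based bound is never active.

### 4.3 Bootstrapping at the logged action

The lower bound in Lemma 1 of [1] evaluates the critic at an action drawn from $\mu$, whereas (1) evaluates it at the action of $\pi$. For $n=1$ the second choice makes SIL vacuous. The first choice gives the *logged-action bound*
$$\mathcal U_kQ=\max_{\mu\in B_k}\mathcal T^\mu Q.\tag{5}$$

**Theorem 4.** (proof in Appendix D) *Use (5) in (2), with $\beta\in[0,1]$.*

- **Any buffer.** *$\mathcal E\le H^2$.*
- **Full buffer, finite time.** *$\ell(\pi_{k+1})\le\gamma^k\ell(\pi_0)+(2H+\bar\beta H^2)\epsilon$.*
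- **Full buffer, amplification.** *$H+\frac\gamma2\bar\beta^2H^2\le\mathcal E\le2H+\bar\beta^2H^2$.*

Since $\bar\beta=1/(1+\eta)$, the amplification is $O(H)$ if and only if $\eta=\Omega(\sqrt H)$. By Theorem 2, no weight achieves this for a fixed $n$ when the bound bootstraps at the action of $\pi$.

At $\beta=1$, the logged-action critic satisfies $\mathcal T^\mu Q_k\le Q_k$ for every $\mu\in B_k\cup\{\pi_k\}$. It therefore satisfies all the $n$-step bounds too, and these can be added to the maximum without moving the fixed point.

## 5 Further Discussions on Related Work

**Lower bounds in Q-learning.** The closest work is [1], which supplies the operator and property (3). Highway operators [9] take maxima over multi-step returns of several behavior policies. They are value iteration operators with fixed point $Q^*$, and our negative results, which concern evaluation followed by improvement, do not apply to them. Recent analyses of hinge and expectile losses [10, 11] bound the bias caused by sampled returns. The effects studied here occur with exact expectations.

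**Error propagation.** The order $H^2$ is shared by approximate value, policy and modified policy iteration [4, 5]. Appendix A follows the monotonicity arguments of [4]. The ladder in Appendix B extends the chain example of [4] with corridors that excursions cannot cross. The order $H$ is known to be attainable with non-stationary policies [6], confident policy updates [7] or KL regularization [8]. Theorem 4 reaches it by changing only the critic, and its new content is the weight that is necessary and sufficient. The idea of improving on several stored policies at once appears in policy set iteration [15] and generalized policy improvement [14].

**Failures of policy iteration.** Cycles are known under asynchronous partial evaluation [12] and nonuniform Monte Carlo updates [13]. Soft updates toward multi-step greedy policies can also fail to improve [16]. In Theorem 3, evaluation is complete and improvement is exact and simultaneous at all states.

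## 6 Conclusion

We have determined the order of error amplification of generalized SIL for every horizon and three kinds of replay. A critic between $Q^\pi$ and $Q^*$ can cost an extra factor $H$, and can prevent convergence when old data are discarded. Positive bias keeps the classical guarantee whenever the critic also satisfies $Q\le\mathcal T^*Q$. The logged-action bound has this property and, with enough weight, improves the guarantee to the optimal order.

These are worst-case statements about expected tabular operators. The discount in Theorem 3 depends on $n$, $\beta$ and $m$. For the full buffer, we have not determined the sharp dependence of the cubic term on $n$ and $\beta$.

## 7 Broader Impact

This work is theoretical. It indicates that a self-imitation agent should be assessed through the returns of its policy, since an accurate critic can conceal a poor policy.

## References

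[1] Y. Tang. Self-imitation learning via generalized lower bound Q-learning. NeurIPS, 2020. arXiv:2006.07442.

[2] J. Oh, Y. Guo, S. Singh, H. Lee. Self-imitation learning. ICML, 2018.

[3] F. S. He, Y. Liu, A. G. Schwing, J. Peng. Learning to play in a day: Faster deep reinforcement learning by optimality tightening. ICLR, 2017.

[4] D. P. Bertsekas, J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[5] B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner, M. Geist. Approximate modified policy iteration and its application to the game of Tetris. JMLR, 2015.

[6] B. Scherrer, B. Lesner. On the use of non-stationary policies for stationary infinite-horizon Markov decision processes. NeurIPS, 2012.

[7] G. Weisz, A. György, T. Kozuno, C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. NeurIPS, 2022.

[8] N. Vieillard, T. Kozuno, B. Scherrer, O. Pietquin, R. Munos, M. Geist. Leverage the average: An analysis of KL regularization in reinforcement learning. NeurIPS, 2020.

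[9] Y. Wang et al. Highway reinforcement learning. arXiv:2405.18289, 2024.

[10] A. A. Abraham, L. X. Shi, C. Finn. Long-horizon Q-learning: Accurate value learning via n-step inequalities. arXiv:2605.05812, 2026.

[11] A. Ghanem, M. Ghogho. Upper-expectile multi-step Q-learning for off-policy reinforcement learning. arXiv:2608.02034, 2026.

[12] R. J. Williams, L. C. Baird. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University, 1993.

[13] Y. Chen. Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978, 2026.

[14] A. Barreto et al. Successor features for transfer in reinforcement learning. NeurIPS, 2017.

[15] H. S. Chang. Policy set iteration for Markov decision processes. Automatica, 2013.

[16] Y. Efroni, G. Dalal, B. Scherrer, S. Mannor. Multiple-step greedy policies in approximate and online reinforcement learning. NeurIPS, 2018.

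[17] M. Rowland, W. Dabney, R. Munos. Adaptive trade-offs in off-policy learning. AISTATS, 2020.

## A Proof of Lemma 1 and Theorem 1

We use the following comparison. If $\mathcal G$ is a monotone $\gamma$-contraction with fixed point $Q_{\mathcal G}$, and $c\ge0$, then
$$\mathcal GQ\ge Q-c\quad\Longrightarrow\quad Q_{\mathcal G}\ge Q-Hc.\tag{6}$$
Indeed, $\mathcal G(Q-Hc)\ge Q-c-\gamma Hc=Q-Hc$, and iterating $\mathcal G$ gives the claim.

**Lemma 1.** We have $\mathcal T^{\pi_{k+1}}Q_k\ge\mathcal T^*Q_k-\gamma\epsilon\ge Q_k-s_k-\gamma\epsilon$. By (6), $Q^{\pi_{k+1}}\ge Q_k-H(s_k+\gamma\epsilon)$. Evaluating at the action $\pi_{k+1}(x)$ gives
$$V^{\pi_{k+1}}(x)\ge\max_aQ_k(x,a)-\epsilon-H(s_k+\gamma\epsilon)\ge V^*(x)-e_k-H(\epsilon+s_k).$$

**Short horizons.** For $n=1$, $Q_k=Q^{\pi_k}$ and $s_k=0$. For $n=2$, the inequality $\mathcal T^{\pi_k}Q_k\le Q_k$ gives $\mathcal T^\mu\mathcal T^{\pi_k}Q_k\le\mathcal T^*Q_k$, so again $s_k=0$. By (3), $e_k\le\gamma\ell(\pi_k)$. Lemma 1 gives $\ell(\pi_{k+1})\le\gamma\ell(\pi_k)+H\epsilon$, and hence $\mathcal E\le H^2$.

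**General horizons.** Since $B_k\subseteq B_{k+1}$ and $\mathcal T^{\pi_{k+1}}Q_k\ge\mathcal T^{\pi_k}Q_k-\gamma\epsilon$, we have $\mathcal F_{k+1}Q_k\ge Q_k-\gamma\epsilon$. By (6), $Q_{k+1}\ge Q_k-\gamma H\epsilon$. Therefore
$$Q_{k+1}\ge\mathcal T^{\pi_{k+1}}Q_{k+1}\ge\mathcal T^*Q_k-\gamma\epsilon-\gamma^2H\epsilon=\mathcal T^*Q_k-\gamma H\epsilon.\tag{7}$$
Thus $e_{k+1}\le\gamma e_k+\gamma H\epsilon$ and $\limsup e_k\le\gamma H^2\epsilon$.

By (2) and (3), $Q_k\le\bar\beta\,\mathcal T^*Q_k+\beta Q^*$, so $s_k\le\beta\gamma e_k$. Lemma 1 now yields
$$\limsup\ell(\pi_k)\le(\gamma H^2+H+\beta\gamma^2H^3)\epsilon\le\Lambda\epsilon.$$

**Returns.** There are finitely many policies, so $B_k$ eventually equals a fixed set $B$. Let $M=\max_{\mu\in B}Q^\mu$ and $w_k=\|[M-Q_k]_+\|$. Note that $M\le\mathcal T^*M$. For large $k$, (2) and (7) give
$$M-Q_{k+1}\le\bar\beta\,(M-\mathcal T^{\pi_{k+1}}Q_{k+1})\le\bar\beta\,(\mathcal T^*M-\mathcal T^*Q_k+\gamma H\epsilon)\le\bar\beta\gamma\,(w_k+H\epsilon).$$
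Since $\beta\le1-\bar\beta\gamma$, it follows that $\limsup\beta w_k\le H\epsilon$. Moreover,
$$Q_k-\mathcal T^*Q_k\le\beta[M-\mathcal T^*Q_k]_+\le\beta\gamma w_k.$$
Hence $\limsup s_k\le H\epsilon$, and Lemma 1 gives $\mathcal E\le\gamma H^2+H+H^2=2H^2$. ∎

## B Proof of Theorem 2

We take $\epsilon=1$ and write $A^\pi(x,a)=Q^\pi(x,a)-V^\pi(x)$.

**Lemma 2.** *In a deterministic MDP with $n<\infty$, let $S$ be a set of states closed under $\pi=\pi_k$. Suppose that every excursion from $S$ ends in $S$ and has $\sum_{t<n}\gamma^tA^\pi(x_t,a_t)\le0$. Then $W=V^\pi$ on $S$.*

*Proof.* Let $\Delta=W-V^\pi\ge0$ and $x\in S$. We have $Q_k(x,\pi(x))-V^\pi(x)=\gamma\Delta(x')$. By telescoping, the value of an excursion exceeds $V^\pi(x)$ by $\sum_{t<n}\gamma^tA^\pi(x_t,a_t)+\gamma^n\Delta(x_n)$. So (4) gives $\max_S\Delta\le\gamma\max_S\Delta$. ∎

### B.1 Construction

The *ladder* has states $(j,i)$, with level $1\le j\le J$ and position $0\le i<L$. The action *forward* has reward $0$ and follows the path
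$$z\to y\to\cdots\to(J,0)\to\cdots\to(J,L-1)\to(J-1,0)\to\cdots\to(1,L-1)\to\bot.$$
Here $\bot$ is absorbing with reward $0$, and $y$ lies $\rho$ steps before $(J,0)$. Define
$$D_0=0,\qquad D_{j+1}=\gamma^LD_j+(\gamma^{1-L}-\gamma)^{-1},\qquad q=\gamma^\rho D_J.$$
The sequence $D_j$ increases to $\gamma^{L-1}/(1-\gamma^L)^2\ge\gamma^{L-1}H^2/L^2$. The other actions are:

- *back* moves from $(j,i)$ to $(j,0)$ with reward $-(\gamma^{-i}-\gamma)D_j$;
- *quit* moves from $y$ to $\bot$ with reward $-q$;
- *stay* loops at $z$ with reward $-C$, where $C=(1-\gamma\bar\beta)G$.

The remaining parameters come in two versions.

- **Version (i).** Take $L=1$, $\rho=n-2$ and $G=\gamma q$. Each ladder state has an additional action *crash*, which moves to $\bot$ with reward $-R$ for a sufficiently large $R$. The fixed policy $\mu$ crashes on the ladder and moves forward elsewhere.
- **Version (ii).** Take $L=n$, $\rho=1$ and $G=\bar\beta\gamma q$. The buffer is arbitrary, except that it must contain the optimal policy in Step 2 below.

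In both versions $V^*=0$. Let $\sigma_0$ always move forward. The policies $\sigma_j$, $\kappa$ and $\omega$ differ from $\sigma_0$ only as follows: $\sigma_j$ moves back throughout level $j$, $\kappa$ quits at $y$, and $\omega$ stays at $z$. We show that, for $n\ge3$,
$$\sigma_0,\sigma_1,\dots,\sigma_J,\kappa,\omega,\sigma_0,\dots\tag{8}$$
is a run, provided that
$$C\ge(1-\gamma)\gamma q.\tag{9}$$

### B.2 Verification

**Step 1: the critic of $\sigma_j$.** The value of $\sigma_j$ is $0$ after level $j$ and $-\gamma^{-i}D_j$ at $(j,i)$. It is $-\gamma^dD_j$ at the state $d$ steps before $(j,0)$. For $j=0$ it is identically zero.

For $j'>j$, the advantage of back at $(j',i)$ is therefore
$$-(\gamma^{-i}-\gamma)\big(D_{j'}-\gamma^{L(j'-j)}D_j\big)\le0.$$
When $j'=j+1$, the recursion for $D_j$ shows that this is at least $-1$. The advantage of quit is at most $0$, with equality when $j=J$. The advantage of stay is at most $-C+(1-\gamma)\gamma q\le0$. Back at levels $j'\le j$ and crash have nonpositive advantage. Forward has advantage $0$, except at $(j,L-1)$, where its advantage is positive.

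Let $S$ contain all states other than $(j,i)$ with $i\ge1$. Every step of $\sigma_j$ lands in $S$, so every excursion ends in $S$. We check the remaining hypothesis of Lemma 2.

- In version (i), the excursion from $z$ follows $\sigma_j$. Every excursion from any other state except $\bot$ crashes, so its advantage sum is negative for large $R$.
- In version (ii), reaching $(j,L-1)$ from $S$ takes at least $L-1=n-1$ steps. No excursion from $S$ can therefore move forward from that state.

Thus $W=V^{\sigma_j}$ on $S$. The critic equals $Q^{\sigma_j}$, except that it may be larger for forward within level $j$. Hence forward is greedy everywhere, back is greedy up to $1$ on level $j+1$, and quit is greedy when $j=J$. This justifies the transitions in (8) up to $\kappa$.

**Step 2: the critic of $\kappa$.** At states other than $z$ and $y$ we have $V^\kappa=V^*$, so $W=0$. Hence forward is greedy at every state other than $z$.

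In version (i) the excursion from $y$ crashes, so $W(y)=-q$. In version (ii) the excursion of $\sigma_0$ from $y$ has value $0$, so $W(y)=-\bar\beta q$. In both versions $Q_k(z,\text{forward})=-G$.

Since $n-1\ge2$, the excursion of $\mu$ or $\sigma_0$ from $z$ moves forward at both $z$ and $y$. It does not crash in version (i), because it reaches the ladder after exactly $n-1$ steps. Its value is $0$, so $W(z)=-\bar\beta G$ and
$$Q_k(z,\text{stay})=-C-\gamma\bar\beta G=-G.$$
Thus $\omega$ is greedy.

**Step 3: the critic of $\omega$.** We have $W=0$ away from $z$. Every forward action has critic value $0$, so $\sigma_0$ is greedy.

### B.3 The bounds

**The ladder alone.** Delete $z$ and $y$ from version (ii). Step 1 then applies to every finite $n$ and every buffer, and shows that $\sigma_0,\dots,\sigma_J,\sigma_0,\dots$ is a run. Since $\ell(\sigma_J)\ge D_J$, letting $J\to\infty$ gives $\mathcal E\ge\gamma^{n-1}H^2/n^2$.

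**The cubic bounds.** We have $\ell(\omega)=CH=(1+\beta\gamma H)G$.

In version (i), condition (9) holds and $G=\gamma^{n-1}D_J\to\gamma^{n-1}H^2$. This gives $\mathcal E\ge\gamma^{n-1}\Lambda$.

In version (ii), both the full buffer and the fixed buffer $\{\sigma_0\}$ contain $\sigma_0$ in Step 2. If (9) holds, the run (8) gives $\mathcal E\ge CH$. If (9) fails, then $CH<D_J$, and the ladder alone gives the same inequality. Since $G=\bar\beta\gamma^2D_J$, letting $J\to\infty$ gives $\mathcal E\ge\bar\beta\gamma^{n+1}\Lambda/n^2$.

The large loss occurs once per period. It can be made to occur at every late iteration by taking $J+3$ disjoint copies of the MDP and holding copy $c$ at $\sigma_0$ for $c$ extra initial iterations.

**Returns.** Let $n=\infty$ and take two states $0$ and $1$. Staying has reward $0$, and moving to the other state has reward $g=H/2$. Let $\tau_j$ move at $j$ and stay at $1-j$, and let the buffer be any subset of $\{\tau_0,\tau_1\}$. Both policies have values in $[0,g]$.

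For the critic of $\tau_j$, equation (4) gives $0\le W(1-j)\le g$ and $W(j)=g+\gamma W(1-j)\le2g$. At $j$, staying is worse than moving by $(1-\gamma)W(j)\le1$. At $1-j$, moving is greedy. So the two policies can alternate, and each has loss $gH=H^2/2$. ∎

## C Proof of Theorem 3

The MDP is a ring of modules. In each module, overshoot makes the policy wait until the window has forgotten every policy that does not wait. The critic of waiting then drops to $-H$, and this drop creates overshoot in the other modules. A chain of timer states supplies the drops during the first period.

### C.1 Construction

Let $N=m+3$. Define constants $K_s$ and $\Sigma_s=K_s+N-2$ by
$$K_0=1,\qquad K_1=\frac{\Sigma_0+2}{\beta\bar\beta},\qquad K_s=\frac{\Sigma_1+1+1/\beta}{\bar\beta}\quad(2\le s<N).$$
For $0\le s,t<N$, let
$$c(s,t)=\begin{cases}K_s&\text{if }s=t,\\0&\text{if }s\equiv t+1\pmod N,\\1&\text{otherwise.}\end{cases}$$
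Then $\sum_tc(s,t)=\Sigma_s$.

Module $j\in\{0,\dots,N-1\}$ has *phase* $t_j(k)=(k-j)\bmod N$ at times $k\ge j$. It is *dormant* at times $k<j$, for which we set $t_j(k)=N-1$. Put $b_k=[N-1-k]_+\max_sK_s$ and
$$f_{j,s}(k)=b_k+c(s,t_j(k))\quad(0\le k\le N-2),\qquad f_{j,s}(N-1)=0.$$
Each $f_{j,s}$ is nonincreasing. None of these quantities depends on $\gamma$.

The states are $z_j$ and $y_j$ for each module, timers $u_0,\dots,u_{N-2}$, and an absorbing state $\bot=u_{-1}$ with reward $0$.

- At $u_i$, *stay* loops with reward $-1$, and *go* moves to $u_{i-1}$ with reward $-2$.
- At $z_j$, *stay* loops with reward $-1$, and *go* moves to $y_j$ with reward $0$.
- At $y_j$ there are $N$ *exits*, each with reward $0$. For each $t$, exit $s$ moves to $z_{(j+t+1)\bmod N}$ with probability $(1-\gamma)c(s,t)$. For each $i$, it moves to $u_i$ with probability $(1-\gamma)(f_{j,s}(i)-f_{j,s}(i+1))$. Otherwise it moves to $\bot$.

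These probabilities are valid for $\gamma$ near $1$. Define $\pi_k$ as follows.

- At $u_i$, it goes if and only if $i<k$.
- In a dormant module, it goes and takes exit $0$.
- In a module of phase $t$, it takes exit $t$, and it goes if and only if $t\in\{0,1\}$.

Let $B_k=\{\pi_i:\max(0,k-m)\le i<k\}$. We show that $\pi_{k+1}$ is the unique greedy policy for $Q_k$. We do so for all $k\ge0$ if $n$ is finite. If $n=\infty$, we do so for $k\ge2N$ and start the run there.

The symbols $O(1)$ and $o(1)$ refer to $\gamma\to1$ with $n,\beta,m$ fixed. They are uniform in $k$, because the sequence is eventually periodic.

### C.2 Verification

**Step 1: timers.** The timers and $\bot$ form a closed set. On it, $V^{\pi_k}(u_i)$ is $O(1)$ for $i<k$ and equals $-H$ for $i\ge k$. Earlier policies differ from $\pi_k$ only by staying at some $i<k$, which has negative advantage. Hence $Q^{\pi_k}$ solves (2) on this set, and $Q_k=Q^{\pi_k}$ there.

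Go is strictly better than stay for $i\le k$. For $i>k$, go has value $-2-\gamma H<-H$. The greedy actions thus agree with $\pi_{k+1}$.

**Step 2: sealed states.** Call a state *sealed* if $\pi_k$ and all policies in $B_k$ stay there. The timer $u_i$ is sealed exactly when $i\ge k$.

The state $z_j$ is sealed exactly when its module is not dormant and has phase $N-1$. Indeed, in phases $2,\dots,m+1$ the window still contains the policy of phase $1$. So no $z_j$ is sealed for $k\le N-2$, and only $z_{(k+1)\bmod N}$ is sealed afterwards. In both cases, exit $s$ of $y_j$ reaches a sealed state with probability
$$(1-\gamma)\big(b_k+c(s,t_j(k))\big).\tag{10}$$

At a sealed state, (2) gives $Q_k(x,\text{stay})=-H$. We claim that $Q_k=O(1)$ at all unsealed states.

All Q-functions considered take values in $[-2H,0]$ and vanish at $\bot$. Exits avoid $\bot$ with probability $O(1-\gamma)$, so any Bellman backup of such a function is $O(1)$ at an exit. Hence $Q_k(y_j,s)$ and $Q_k(z_j,\text{go})$ are $O(1)$. If $\pi_k$ goes at $z_j$, then $Q_k(z_j,\text{stay})\ge-1+\gamma Q_k(z_j,\text{go})$. If $\pi_k$ stays but some $\mu\in B_k$ goes, then
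$$Q_k(z_j,\text{stay})\ge\bar\beta\big(-1+\gamma Q_k(z_j,\text{stay})\big)-O(1).$$
Together with Step 1, this proves the claim.

Unsealed states lead to sealed ones with probability $O(1-\gamma)$. So, for $\nu\in B_k\cup\{\pi_k\}$, the operator $\mathcal T^\nu$ preserves both properties: the value $-H$ for staying at sealed states, and the bound $O(1)$ at unsealed states.

**Step 3: exits.** Fix a module, drop the index $j$, and let $t=t_j(k)$. By Step 2 and (10),
$$Z(y,s)=-b_k-c(s,t)+o(1)\tag{11}$$
holds for $Z=\mathcal T^{\pi_k}Q_k$. If $n$ is finite, it also holds for $Z=(\mathcal T^\mu)^i\mathcal T^{\pi_k}Q_k$ with $\mu\in B_k$ and $i<n$.

If $n=\infty$, then $b_k=0$. Each $\mu\in B_k$ has value $O(1)$ at the timers, at least $-H$ at every $z_i$, and exactly $-H$ at the sealed state. Hence
$$-\Sigma_s-o(1)\le Q^\mu(y,s)\le-c(s,t)+o(1).\tag{12}$$

In either case, (2) shows that (11) also holds for $Z=Q_k$. Since $c(s,t)\ge1$ unless $s\equiv t+1$, the unique greedy exit is $(t+1)\bmod N$. This agrees with $\pi_{k+1}$, including in dormant modules.

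**Step 4: staying or going.** Let $g=Q_k(z,\text{go})+b_k$ and $h=Q_k(z,\text{stay})+b_k$. In a module that is not dormant, $\pi_k$ takes exit $t$. So (2), (11) and (12) give
$$g\le-\bar\beta K_t+o(1).\tag{13}$$
Suppose that some $\mu\in B_k$ goes at $z$ and takes exit $s$. Since $n\ge3$,
$$\mathcal U_kQ_k(z,\text{stay})\ge-1+\gamma^2Z(y,s)\ge-1-b_k-\Sigma_s-o(1),\tag{14}$$
where $Z=(\mathcal T^\mu)^{n-3}\mathcal T^{\pi_k}Q_k$, or $Z=Q^\mu$ if $n=\infty$. There are five cases.

- *Dormant, or in phase $0$ for the first time.* Here $n$ is finite, and every policy in $B_k\cup\{\pi_k\}$ goes and takes exit $0$. By (11), $h=g-1+o(1)$, so go wins.
- *Any later phase $0$.* The current policy goes and all buffered policies stay. Their lower bound for stay is $-H+\gamma^n(H+Q_k(z,\text{go}))$, which is at most $-1+\gamma Q_k(z,\text{go})$. Again $h=g-1+o(1)$, so go wins.
- *Phase $1$.* The current policy goes, and (14) holds with $s=0$. Thus $h\ge\bar\beta(g-1)-\beta(1+\Sigma_0)-o(1)$. By (13), $h-g\ge\beta\bar\beta K_1-1-\Sigma_0-o(1)=1-o(1)$, so stay wins.
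- *Phases $2,\dots,m+1$.* The current policy stays, and (14) holds with $s=1$. Thus $h\ge\bar\beta(h-1)-\beta(1+\Sigma_1)-o(1)$, which gives $h\ge-1/\beta-\Sigma_1-o(1)$. By (13), $h-g\ge1-o(1)$, so stay wins.
- *Phase $m+2$.* The state is sealed. Staying has value $-H$ and going has value $O(1)$, so go wins.

In each case the choice is strict for $\gamma$ near $1$ and agrees with $\pi_{k+1}$.

Finally, a policy that always goes pays only in the timers, which it reaches from $z_j$ with probability $O(1-\gamma)$. Hence $V^*(z_j)\ge-o(1)$. For $k\ge2$, module $(k-2)\bmod N$ is in phase $2$, and $\pi_k$ has value $-H$ at its state $z$. Thus $\ell(\pi_k)\ge H-1$. ∎

## D Proof of Theorem 4

With (5), the operator is
$$\mathcal F_kQ=\bar\beta\,\mathcal T^{\pi_k}Q+\beta\max_{\mu\in B_k\cup\{\pi_k\}}\mathcal T^\mu Q.$$
It lies between $\mathcal T^{\pi_k}Q$ and $\mathcal T^*Q$, so (3) holds and $s_k=0$. The argument for short horizons in Appendix A gives $\mathcal E\le H^2$.

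**Finite time.** With a full buffer, the maximum at iteration $k+1$ includes every term of the maximum at iteration $k$. Therefore $\mathcal F_{k+1}Q_k\ge Q_k-\bar\beta\gamma\epsilon$, and (6) gives $Q_{k+1}\ge Q_k-\bar\beta\gamma H\epsilon$. It follows that
$$Q_{k+1}\ge\mathcal T^{\pi_{k+1}}Q_{k+1}\ge\mathcal T^*Q_k-(1+\bar\beta H)\epsilon.\tag{15}$$
Hence $e_k\le\gamma^ke_0+(H+\bar\beta H^2)\epsilon$. Lemma 1 and $e_0\le\ell(\pi_0)$ give the stated bound.

**Upper bound on amplification.** The full buffer eventually stops growing. From then on it contains every policy of the run, including all future ones. In particular $\pi_{k+2}\in B_{k+1}$, so $\mathcal U_{k+1}Q_{k+1}\ge\mathcal T^*Q_{k+1}-\epsilon$. Combining this with (15),
$$Q_{k+1}\ge\bar\beta\big(\mathcal T^*Q_k-(1+\bar\beta H)\epsilon\big)+\beta\big(\mathcal T^*Q_{k+1}-\epsilon\big).$$
Thus $e_{k+1}\le\bar\beta\gamma e_k+\beta\gamma e_{k+1}+(1+\bar\beta^2H)\epsilon$. The sequence $e_k$ is bounded, so $\limsup e_k\le(H+\bar\beta^2H^2)\epsilon$. Lemma 1 gives $\mathcal E\le2H+\bar\beta^2H^2$.

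**Lower bound on amplification.** Take $\epsilon=1$ and states $(j,i)$, with level $j\in\{0,1\}$ and $1\le i\le L$. There are two actions.

- *Back* moves to $(j,L)$ with reward $-1$.
- *Forward* moves to $(j,i-1)$ with reward $0$ if $i>1$. From $(j,1)$ it moves to $(1-j,1)$ with reward $g$.

Let $\sigma_j$ move back on level $j$ and forward on the other level, and let the buffer be $\{\sigma_0,\sigma_1\}$. Both actions are then represented at every state. The critic of $\sigma_j$ is therefore characterized by
$$Q(x,a)=r(x,a)+\gamma W(x'),\qquad W(x)=\bar\beta\,Q(x,\sigma_j(x))+\beta\max_aQ(x,a).\tag{16}$$

Put $\lambda=\beta\gamma$, and define $D>0$ and $g\ge0$ by
$$\frac1D=1-(1-\lambda^L)\frac{\gamma\bar\beta}{1-\lambda}+\lambda^L\frac{\gamma\bar\beta}{1+\lambda},\qquad g=\frac{\gamma\bar\beta D}{1+\lambda}.$$
Let $v_0=g$ and $v_i=\lambda v_{i-1}-\gamma\bar\beta D$. These choices give $v_1=-g$ and $v_L=1-D$. By induction, $v_i\ge-D$ for all $i$.

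Consider the following table $Q$.

- On level $j$, forward at position $i$ has value $v_{i-1}$, and back has value $-D$.
- On level $1-j$, forward has value $0$, and back has value $-1$.

For this table, $\gamma W(j,i)=v_i$ and $W(1-j,i)=0$. The identities $g+v_1=0$ and $-1+v_L=-D$ show that it solves (16). The policy $\sigma_{1-j}$ is greedy up to $1$ for it, so the two policies can alternate forever.

At $(j,1)$, the policy $\sigma_j$ has value $-H$, while always moving forward has value $gH$. As $L\to\infty$, we have $D\to(1-\lambda)H$, and so
$$g\to\frac{\gamma\bar\beta(1-\lambda)}{1+\lambda}H\ge\frac\gamma2\bar\beta^2H.$$
Hence $\mathcal E\ge H+\frac\gamma2\bar\beta^2H^2$. ∎
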